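# Sharp Spectral and Stability Thresholds for Repeated Network Specialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specialization is a model of growth in which parts of a network are copied and their connections are divided among the copies. Bunimovich, Passey, Smith and Webb proved that an additively coupled network $F$ stays globally stable under this growth if its stability matrix has spectral radius $\rho(F)<1$. We introduce a number $\rho_*(F)\le\rho(F)$ and show that $\rho_*(F)<1$ suffices. Call a network branching if it is strongly connected, has nonconstant couplings, and is not a single vertex or cycle once loops are removed. For such networks $\rho_*(F)$ is exactly the supremum of the contraction rates of all repeated specializations. For a branching weighted graph, we show that the closure of the eigenvalues of these specializations is Varga's minimal Gershgorin set. We also give an explicit stability condition for branching recurrent neural networks. For unbiased tanh networks whose feedback coefficients satisfy a sign condition, it is necessary and sufficient for all repeated specializations to be globally stable. It can admit couplings larger, by an arbitrary factor, than those allowed by $\rho(F)<1$.

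## 1. Introduction

Many biological and technological networks have to keep working while they grow. Their elements change state from moment to moment, and over longer periods new elements and connections appear. It is natural to ask which properties of a network guarantee that its present behavior will survive its future growth.

The *specialization model* of Bunimovich, Smith and Webb [4] makes this question precise. A set of elements is held fixed, and each route through the rest of the network receives its own copy of the components it visits. Bunimovich, Passey, Smith and Webb [3] found the spectrum produced by one such step and observed that a stable network can be destabilized by it. Their main dynamical result [3, Theorem 4] is that specialization preserves *intrinsic stability*. This is the condition that the matrix of Lipschitz constants of the interactions has spectral radius $\rho(F)<1$.

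Intrinsic stability also survives constant and time-varying delays [6, 14]. Later work on specialization treats cluster synchronization [10] and a variant of the model for stochastic matrices [11]. For neural networks of fixed topology there are contraction tests based on matrix inequalities [9], and attractivity criteria for the borderline case of singular M-matrices [13]. To our knowledge, [3, Theorem 4] is still the best general criterion for stability under all specializations, and no converse has been given.

Here we determine what repeated specialization can achieve. Our exact results require the network to be branching. Some such assumption is needed, since a cycle has no specialization other than itself.

We first show that the eigenvalues reachable from a branching graph are dense in its minimal Gershgorin set (Theorem 1). We then define the *chain radius* $\rho_*(F)$ by a sequence of matrix tests, the first of which is intrinsic stability. Passing any one of them makes every specialization a contraction. For every branching network, $\rho_*(F)$ equals the supremum of the contraction rates of its specializations (Theorem 2).

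A network without time-varying inputs may be stable even though it is not a contraction. For branching recurrent neural networks we give a further criterion that reaches such cases. Under a sign condition on the feedback, it characterizes the unbiased tanh networks that stay stable under every sequence of specializations (Theorem 3 and Corollary 5.1).

Several ingredients have earlier sources. Vertex splitting and rarely visited markers are standard tools of symbolic dynamics [12]. Improving stability estimates by following paths goes back to the network expansions of [5]. The proof of Theorem 3(i) is a multiplier argument in the spirit of Zames and Falb [17], using the contraction property of Dirichlet forms [2]. Our converse statements are analogous to the theorem of Chazan and Miranker [7] that $\rho(|A|)<1$ is necessary for convergence of all asynchronous linear iterations.

Section 2 recalls the model. Sections 3, 4 and 5 present the results on spectra, general networks and recurrent networks. The three theorems are proved in Section 6, and Section 7 lists what remains open.

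## 2. The Specialization Process

Graphs are finite and directed, without multiple edges, and a vertex may carry a loop. Loops play a separate role, so an *edge* $j\to i$ always joins distinct vertices. A *walk* of length $|\pi|=k\ge0$ is a sequence $\pi=(i_0,\dots,i_k)$ in which each $i_{l-1}\to i_l$ is an edge. In particular, walks never use loops.

**Definition 1. (Graph Specialization [3, 4])** Let $B$ be a nonempty subset of the vertex set $V$ of $G$. A *component branch* is a sequence
$$v,e_0,C_1,e_1,\dots,C_m,e_m,v'\qquad(m\ge1).$$
Here $v,v'\in B$, the $C_l$ are distinct strongly connected components of $G|_{V\setminus B}$, and each edge $e_l$ leads from the item before it to the item after it. The *specialization* $\mathcal S_B(G)$ over the *base* $B$ consists of $G|_B$ and, for each branch, a new copy of its components and edges attached at $v$ and $v'$. Loops and weights are copied as well.

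We write $\mathfrak S(G)$ for the set of graphs obtained from $G$ by finitely many specializations, including $G$ itself. Each vertex of $H\in\mathfrak S(G)$ is a copy of a vertex of $G$. A walk in $H$ therefore *projects* to a walk in $G$, of which it is a *lift*. Functions defined on walks of $G$ are evaluated on walks of $H$ by projection.

**Definition 2. (Branching Graph)** A graph is *branching* if it is strongly connected and some vertex has at least two outgoing edges.

**Lemma 2.1. (Lifting Walks)** *Let $H\in\mathfrak S(G)$. A walk in $H$ is determined by its projection and its endpoints. If $G$ is strongly connected, then so is $H$, and every walk in $G$ has a lift.*

*Proof.* It suffices to treat $H=\mathcal S_B(G)$. A walk of $G$ that meets $B$ exactly at its ends either lies in $G|_B$ or determines a component branch. Hence every walk from $B$ to $B$ has exactly one lift.

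The part of a walk in $H$ before its first visit to $B$ stays in the branch of its initial vertex, where the projection is injective off $B$. The same applies to the part after its last visit, and to a walk that avoids $B$. This proves the first claim.

If $G$ is strongly connected, every walk extends to one from $B$ to $B$, and so lifts. Since every vertex of $H$ lies on a walk from $B$ to $B$, the graph $H$ is strongly connected. ∎

Thus, if $H$ has $m$ vertices and $\gamma$ is a nonnegative function on walks,
$$\sum_{\pi\text{ in }G}\gamma(\pi)\ \le\ \sum_{\pi\text{ in }H}\gamma(\pi)\ \le\ m^2\sum_{\pi\text{ in }G}\gamma(\pi). \tag{1}$$
Only the first inequality needs strong connectivity.

## 3. Spectral Properties of Repeated Specializations

Let $G$ have the real weighted adjacency matrix $A=(a_{ij})$, where $a_{ij}\ne0$ is the weight of the edge $j\to i$. Write $A=D+N$ with $D$ the diagonal part. The symbols $\sigma$ and $\rho$ denote spectrum and spectral radius, and $|N|$ is taken entrywise. For $z\in\mathbb C$ different from every $a_{ii}$, put
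$$K(z)_{ij}=\frac{|N_{ij}|}{|z-a_{ii}|},\qquad q_\pi(z)=\prod_{l=1}^{|\pi|}\frac{a_{i_li_{l-1}}}{z-a_{i_li_l}}.$$
The entries of $K(z)^k$ add up to $\sum_{|\pi|=k}|q_\pi(z)|$, so
$$\rho(K(z))<1\iff\sum_\pi|q_\pi(z)|<\infty. \tag{2}$$

**Definition 3. (Minimal Gershgorin Set [16])**
$$\Gamma(A)=\{a_{11},\dots,a_{nn}\}\cup\{z:\rho(K(z))\ge1\}.$$

This compact set is the intersection of the Gershgorin regions of all positive diagonal conjugates of $A$. In particular, it contains $\sigma(A)$.

By [3, Theorem 1], one specialization of a strongly connected graph adds the eigenvalues of the copied components. The next result describes the cumulative effect of arbitrarily many steps.

**Theorem 1. (Spectra of Repeated Specializations)** *If $G$ is branching, then*
$$\overline{\bigcup_{H\in\mathfrak S(G)}\sigma(H)}=\Gamma(A).$$

**Corollary 3.1. (Largest Reachable Spectral Radius)** *Let $G$ be branching. For $\varepsilon=\pm1$, let $\lambda_\varepsilon$ be the largest real eigenvalue of $\varepsilon D+|N|$. Then*
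$$\sup_{H\in\mathfrak S(G)}\rho(H)=\max\{\lambda_1,\lambda_{-1}\}.$$

*Proof.* By the Perron–Frobenius theorem there are positive vectors $x^\varepsilon$ with
$$(\lambda_\varepsilon-\varepsilon a_{ii})x_i^\varepsilon=(|N|x^\varepsilon)_i>0.$$
Hence $\varepsilon\lambda_\varepsilon\in\Gamma(A)$ and $\max_\varepsilon\lambda_\varepsilon>\max_i|a_{ii}|$.

Let $R>\max_\varepsilon\lambda_\varepsilon$. Then $K(\varepsilon R)x^\varepsilon<x^\varepsilon$, so $\rho(K(\pm R))<1$. On the circle $|z|=R$ we have $|z-a_{ii}|^2=R^2+a_{ii}^2-2a_{ii}\operatorname{Re}z$. Therefore $\log|q_\pi(z)|$ is a convex function of $\operatorname{Re}z$ there, and
$$\sum_\pi\max_{|z|=R}|q_\pi(z)|\le\sum_\pi\bigl(|q_\pi(R)|+|q_\pi(-R)|\bigr)<\infty. \tag{3}$$
By (2) this circle misses $\Gamma(A)$. Now apply Theorem 1. ∎

**Example 3.2.** If a branching graph has no loops, its reachable eigenvalues are dense in the disc $|z|\le\rho(|A|)$, whatever the signs of the weights. Repeated specialization can thus undo any cancellation between different walks. The signs of loops do matter in Corollary 3.1, because a loop is never separated from its vertex.

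## 4. Network Growth and the Exact Contraction Threshold

As in [3], we consider dynamical networks of the form
$$F_i(x)=f_{ii}(x_i)+\sum_{j\to i}f_{ij}(x_j),\qquad x\in\mathbb R^n. \tag{4}$$
Each $f_{ij}$ is $C^1$ with bounded derivative, and $f_{ij}=0$ when the corresponding edge or loop is absent from $G$. For $H\in\mathfrak S(G)$, the specialized network $F_H$ gives each edge and loop the function of its original. We call $F$ *branching* if $G$ is branching and no function on an edge is constant.

A network is *stable* if it has a fixed point attracting every orbit. Its *stability matrix* has entries $\Lambda_{ij}=\sup|f_{ij}'|$, and $\rho(F)=\rho(\Lambda)$.

**Definition 4. (Contraction Rate)** The *contraction rate* $\kappa(F)$ is the infimum, over all norms on $\mathbb R^n$, of the Lipschitz constant $\sup_x\|DF(x)\|$.

This is the joint spectral radius of the bounded set of Jacobians of $F$. The theorems of Rota–Strang [15] and Berger–Wang [1] give
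$$\kappa(F)=\lim_{t\to\infty}\sup_{\Pi_t}\|\Pi_t\|^{1/t}=\sup_{t\ge1}\sup_{\Pi_t}\rho(\Pi_t)^{1/t}, \tag{5}$$
where $\Pi_t$ runs over products of $t$ Jacobians taken at arbitrary points.

Example 3.2 suggests that we should keep the cancellation that occurs along a single walk and discard the rest.

**Definition 5. (Chain Radius)** The *chain* of a walk $\pi=(i_0,\dots,i_k)$ is the network on $\mathbb R^{k+1}$ given by
$$(F_\pi)_0=f_{i_0i_0}(x_0),\qquad (F_\pi)_l=f_{i_li_l}(x_l)+f_{i_li_{l-1}}(x_{l-1})\quad(1\le l\le k).$$
For $t\ge0$, put
$$w_t(\pi)=\sup_{x^0,\dots,x^{t-1}}\Bigl|\bigl[DF_\pi(x^{t-1})\cdots DF_\pi(x^0)\bigr]_{k0}\Bigr|,\qquad \Lambda^{(t)}_{ij}=\sum_{\pi\text{ from }j\text{ to }i}w_t(\pi).$$
The *chain radius* of $F$ is
$$\rho_*(F)=\inf_{t\ge1}\rho\bigl(\Lambda^{(t)}\bigr)^{1/t}.$$

The sums are finite because $w_t(\pi)=0$ for $|\pi|>t$. Note that $\Lambda^{(1)}=\Lambda$.

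The Jacobians of a chain are triangular, so
$$w_{s+t}(\pi)\le\sum_{l=0}^k w_s(i_l,\dots,i_k)\,w_t(i_0,\dots,i_l).$$
Hence $\Lambda^{(s+t)}\le\Lambda^{(s)}\Lambda^{(t)}$ entrywise. Fekete's lemma and Gelfand's formula now give
$$\rho_*(F)=\lim_{t\to\infty}\Bigl(\sum_\pi w_t(\pi)\Bigr)^{1/t}. \tag{6}$$

**Theorem 2. (Exact Contraction Threshold Under Specialization)** *Let $F$ have the form (4).*

*(i) For every $H\in\mathfrak S(G)$,*
$$\kappa(F_H)\le\rho_*(F_H)\le\rho_*(F)\le\rho(F).$$
*In particular, if $\rho(\Lambda^{(t)})<1$ for some $t\geq 1$, then every $F_H$ is a contraction in some norm and is stable.*

*(ii) If $F$ is branching, then*
$$\sup_{H\in\mathfrak S(G)}\kappa(F_H)=\rho_*(F).$$
*If moreover $\rho_*(F)>1$, then for some $H$ and some periodic input $u^t$, the system $y^{t+1}=F_H(y^t)+u^t$ has a periodic orbit with a multiplier outside the unit circle.*

Taking $t=1$ in part (i) recovers the stability guarantee of [3, Theorem 4]. Part (ii) shows that the bound $\rho_*(F)$ is optimal for each individual branching network. For the usual neural networks, we can say exactly when it improves on $\rho(F)$.

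**Proposition 4.1. (Comparison with Intrinsic Stability)** *Let $F$ be branching, with loops $f_{ii}(x)=a_ix+c_i$ and monotone functions on its edges. Then $\rho_*(F)<\rho(F)$ if and only if $a_ia_j<0$ for some $i,j$.*

*Proof.* Suppose no two $a_i$ have opposite signs. Expand the matrix entry defining $w_t(\pi)$ with $x^0=\dots=x^{t-1}$. All terms have the same sign, and all edge slopes can be brought simultaneously near their largest absolute values. Hence $\Lambda^{(t)}=\Lambda^t$ for every $t$.

Otherwise, there is a walk $\pi=(i_0,\dots,i_k)$ with $a_{i_0}a_{i_k}<0$ and $a_{i_l}=0$ for $0<l<k$. The entry defining $w_{k+1}(\pi)$ then has two terms, which by monotonicity cannot have the same strict sign. So
$$w_{k+1}(\pi)\le\max\{|a_{i_0}|,|a_{i_k}|\}\prod_l\Lambda_{i_li_{l-1}}.$$
In the contribution of $\pi$ to $\Lambda^{k+1}$, this maximum is replaced by a sum. Thus $\Lambda^{(k+1)}\le\Lambda^{k+1}$, with strict inequality in some entry. The matrix $\Lambda$ is irreducible with a positive diagonal entry, so its powers are irreducible. It follows that $\rho(\Lambda^{(k+1)})<\rho(\Lambda)^{k+1}$. ∎

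## 5. Specialization of Recurrent Neural Networks

The instability in Theorem 2(ii) uses a periodic input. We now allow only constant inputs.

Call (4) a *recurrent network* if $f_{ii}(x)=a_ix+c_i$ with $|a_i|<1$ and the functions on its edges are bounded. This class contains the discrete-time recurrent neural networks of [3]. Let $D=\operatorname{diag}(a_i)$, and let $L$ be $\Lambda$ with its diagonal set to zero.

**Definition 6. (Signed Gain Matrix)** With $b_j=\max\{a_j,0\}$, put
$$M_{ij}=L_{ij}\max\left\{\frac1{1-a_i},\ \frac{1-b_j}{(1+a_i)(1+b_j)}\right\}.$$

Since $M\le(I-|D|)^{-1}L$, intrinsic stability implies $\rho(M)<1$. For the converse direction we use one of two sign conditions:

- $(S_1)$: $a_j\ge|a_i|$ for every edge $j\to i$ with $a_i<0$.
- $(S_{-1})$: $a_i\le0$ for every $i$.

Condition $(S_1)$ holds whenever all feedback coefficients are nonnegative. Under $(S_\varepsilon)$, comparing the two terms in the maximum gives $M=(I-\varepsilon D)^{-1}L$.

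**Theorem 3. (Stability of Specialized Recurrent Networks)** *Let $F$ be a branching recurrent network.*

*(i) If $\rho(M)<1$, then $F_H+u$ is stable for every $H\in\mathfrak S(G)$ and every constant vector $u$. If all edge functions are multiples of $\tanh$, this also holds when $\rho(M)=1$.*

*(ii) Suppose that $(S_1)$ or $(S_{-1})$ holds and that $\rho(M)>1$. Then $F_H+u$ is not stable for some $H$ and some constant $u$. If every $f_{ij}$, including the loops, is odd and $|f_{ij}'(0)|=L_{ij}$ on every edge, one can take $u=0$.*

**Corollary 5.1. (A Necessary and Sufficient Condition)** *Let $F(x)=Dx+W\tanh(x)$ be branching, with $W_{ii}=0$ and $|a_i|<1$, and suppose $(S_\varepsilon)$ holds. Every repeated specialization of $F$ is stable if and only if*
$$\rho\bigl((I-\varepsilon D)^{-1}|W|\bigr)\le1.$$
*If no two $a_i$ have opposite signs, this is equivalent to $\rho(F)\le1$.*

*Proof.* The first claim follows from Theorem 3. In the second case $M=(I-|D|)^{-1}L$. If $x$ is the Perron vector of $\Lambda$, then $(Mx)_i=\frac{\rho(F)-|a_i|}{1-|a_i|}x_i$, which gives the equivalence. ∎

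**Example 5.2. (Beyond Intrinsic Stability)** For $0<a<1$ and $w>0$, let
$$F(x)=\begin{bmatrix}-ax_1-w\tanh x_2\\ ax_2+w\tanh x_1+w\tanh x_3\\ -ax_3-w\tanh x_2\end{bmatrix},\qquad\omega=\rho(L)=\sqrt2\,w.$$
Here $(S_1)$ holds and $\Lambda^{(2)}=a^2I+aL+L^2$. The criteria for stability of all specializations compare as follows.

| Criterion | Condition | Bound on $\omega$ for $a=0.9$ |
|---|---|---|
| Intrinsic stability [3] | $a+\omega<1$ | $0.1$ |
| Theorem 2 with $t=2$ | $a^2+a\omega+\omega^2<1$ | $0.176\ldots$ |
| Corollary 5.1 (exact) | $a^2+\omega^2\le1$ | $0.435\ldots$ |

The exact bound exceeds the first by the factor $\sqrt{(1+a)/(1-a)}$, which is unbounded as $a\to1$.

The matrix $D$ is a limit of Jacobians, and its product with the Jacobian at the origin is $a^2I+aL$. So $\kappa(F)^2\ge a^2+a\omega$. For $a=0.9$ and $\omega=0.4$, all specializations are therefore stable, although $F$ is not a contraction in any norm.

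## 6. Flower Subnetworks and Proofs

The lower bounds come from showing that specialization can isolate a chosen family of closed walks as a subnetwork.

A *return* at a vertex $v$ is a walk of positive length that meets $v$ exactly at its two ends. Its *interior* $\pi^\circ$ is the walk left after deleting those ends. For a finite nonempty set $P$ of returns at $v$, the *flower* $\Phi(P)$ has a *center*, which is a copy of $v$, and one cycle through the center for each $\pi\in P$. These cycles, the *petals*, are simple and are disjoint away from the center. They copy the loops, weights and functions met along the returns.

To *split* a proper vertex set $U$ with no edges between its members is to specialize over its complement. Each $u\in U$ is replaced by one copy for each pair consisting of an incoming and an outgoing edge at $u$. That copy has only these two edges.

**Lemma 6.1. (Twin Flowers)** *Let $H$ be strongly connected, let $v$ have infinitely many returns, and let $P$ be a finite nonempty set of them.*

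*(i) Some $H'\in\mathfrak S(H)$ contains two disjoint induced copies of $\Phi(P)$ with the following property. Exactly one edge leaves each copy. These two edges are copies of the same edge, and they lead from the centers to a common vertex outside both flowers.*

*(ii) Let $\pi_0\notin P$ be another return at $v$. Some $H'\in\mathfrak S(H)$ has a vertex $v'$ with a distinct return for each finite word $\pi_1\cdots\pi_m$ over $P$. This return projects to a cyclic rotation of $\pi_0\pi_1\cdots\pi_m$, and all these returns begin with the same edge.*

*Proof.* (i) Add two further returns to $P$, obtaining $P'$. We repeatedly split single vertices other than $v$, each time replacing the returns by their unique lifts.

A *position* is a pair $(\pi,l)$ with $\pi\in P'$ and $0<l<|\pi|$. Two distinct positions *collide* if the same vertex occupies them. Splitting creates no new collisions.

Given a collision, move both positions forward together, and also backward together. The vertices cannot agree all the way to $v$ in both directions, since then the positions would be equal. So there is a collision at some $u\ne v$ whose two predecessors or two successors are different vertices. Splitting $u$ removes it. After finitely many steps, the returns in $P'$ are simple cycles that meet only at $v$.

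A *chord* is an edge between vertices of these cycles that lies on none of them. It has an endpoint $u\ne v$. Splitting $u$ removes all chords at $u$ and creates no others. We may therefore remove every chord.

The returns in $P$ now induce a copy of $\Phi(P)$, which is strongly connected. The two extra returns provide two edges entering it and an edge leaving its center. Specialize over the complement of this flower. The two branches that use these entering edges and this leaving edge are the required copies.

(ii) Apply (i) to $P\cup\{\pi_0\}$, and take $v'$ inside the petal $\pi_0$ of one copy. Travel from $v'$ to the center, around $\pi_1,\dots,\pi_m$, and back to $v'$. ∎

We write vectors on the graph in (i) as triples, listing the first flower, the second flower and the remaining vertices.

**Lemma 6.2. (Heavy Returns)** *Let $G$ be branching and let $j\to i$ be an edge. Let $\gamma$ be a function from walks of $G$ to $[0,\infty]$. Suppose that, for some $c\in(0,1]$ and $\theta>1$,*

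*(a) $\gamma(\pi')\ge c\gamma(\pi)$ whenever $\pi'$ is $\pi$ with an edge added at either end;*

*(b) $\sum_{|\pi|\le t}\gamma(\pi)\ge\theta^t$ for all $t\ge1$.*

*Then for every integer $\ell\ge1$ and every $b>0$ there are $H\in\mathfrak S(G)$ and a vertex $v$ of $H$ with the following properties. The vertex $v$ has infinitely many returns, all its outgoing edges are copies of $j\to i$, and some finite set $P$ of its returns of length at least $\ell$ satisfies $\sum_{\pi\in P}\gamma(\pi^\circ)>b$.*

*Proof.* Let $G$ have vertices $1,\dots,n$. A *round* consists of splitting the set of all copies of $1$, then the set of all copies of $2$, and so on up to $n$. Let $H_k$ be the result of $k\ge n$ rounds. A split preserves distances between base vertices, so it increases the diameter by at most two. Hence $H_k$ has diameter at most $d_k=n+2nk$.

Say that a vertex has *depth $k$* if all walks of length $k$ starting there have the same projection to $G$. Every vertex has depth $0$, and copies inherit depth. If all vertices have depth $k$, a vertex created by a split has depth $k+1$, since it has one outgoing edge. Thus every vertex of $H_k$ has depth $k$.

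Next, every vertex $v$ of $H_k$ has infinitely many returns. Indeed, $G$ has two distinct simple cycles. The common projection of the walks of length $k\ge n$ from $v$ cannot run entirely along both, so choose a cycle along which it does not run. A lift of a long walk around this cycle avoids $v$, except possibly among its last $k$ vertices. So there are arbitrarily long walks avoiding $v$. Attaching shortest walks from and to $v$ gives arbitrarily long returns.

Let $U_k$ be the set of vertices of $H_k$ whose outgoing edges are copies of $j\to i$. Every vertex of $G$ starts at least two walks of length $n$, since otherwise $G$ would contain a cycle with no exit. By Lemma 2.1 and the depth property,
$$|U_k|\ge2^{\lfloor(k-1)/n\rfloor}.$$

Take $k$ large and put $t=\lfloor|U_k|/2\rfloor-\ell-1$. Prolong each walk $\pi$ of $G$ with $|\pi|\le t$ by $\ell$ edges, and choose a lift. Each lift avoids at least half of $U_k$. By averaging, there is $v\in U_k$ such that the walks whose lifts avoid $v$ have total $\gamma$-weight at least $\theta^t/2$.

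Complete each such lift to a return, using shortest walks from and to $v$. The interior of this return projects to $\pi$ with at most $\ell+2d_k$ edges added. Each return arises from at most $d_k^2$ walks, because the lengths of the two attached walks determine $\pi$. The interiors of the returns obtained therefore have total weight at least
$$\frac{c^{\ell+2d_k}\,\theta^t}{2d_k^2}.$$
This tends to infinity, since $d_k$ grows linearly in $k$ and $t$ grows at least exponentially. ∎

### Proof of Theorem 1

If $z\notin\Gamma(A)$, then (1) and (2) place $z$ outside the minimal Gershgorin set of every $H\in\mathfrak S(G)$. So $z\notin\sigma(H)$. As $\Gamma(A)$ is closed, this gives one inclusion.

For the other, let $P$ be as in Lemma 6.1, and suppose that $z$ is not a diagonal entry and
$$\sum_{\pi\in P}q_\pi(z)=1. \tag{7}$$
Assign the value $1$ to the center of $\Phi(P)$ and solve the eigenvalue equation successively along each petal. The remaining equation, at the center, is (7). We obtain an eigenvector $x$ of the flower. Then $(x,-x,0)$ is an eigenvector of the graph in Lemma 6.1(i), since the outputs of the twins cancel. It suffices to approximate each point of $\Gamma(A)$ by solutions of equations (7).

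First suppose $\rho(K(z_0))>1$. Lemma 6.2 applies to $\gamma(\pi)=|q_\pi(z_0)|$. Since $\gamma(\pi)\ge c^2\gamma(\pi^\circ)$, it gives a finite set $P$ of returns with
$$s=\sum_{\pi\in P}|q_\pi(z_0)|>1.$$
Enlarge $P$ if necessary so that $|P|\ge2$. Put $p_\pi=|q_\pi(z_0)|/s$, and pass to the vertex $v'$ of Lemma 6.1(ii).

Let $\nu_k$ be the number of words in which each $\pi\in P$ occurs $\lfloor kp_\pi\rfloor$ times. All the corresponding returns at $v'$ have the function
$$Q_k=q_{\pi_0}\prod_{\pi\in P}q_\pi^{\lfloor kp_\pi\rfloor}.$$
By Stirling's formula, $\nu_k\to\infty$ and
$$\bigl(\nu_k|Q_k(z)|\bigr)^{1/k}\longrightarrow\prod_{\pi\in P}\bigl(|q_\pi(z)|/p_\pi\bigr)^{p_\pi}$$
uniformly near $z_0$. The limit equals $s>1$ at $z_0$. Hence $\nu_k|Q_k|\to\infty$ uniformly on every sufficiently small open disc $\Delta$ about $z_0$.

Fix $\pi_1\in P$ and let $g=q_{\pi_1}$. This function is nonconstant, so $g(\Delta)$ is open. Complex numbers having a negative real power are dense. Hence $g(z_1)^m=-\eta$ for some $z_1\in\Delta$, integer $m\ge1$ and $\eta>0$.

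Form a set $P_k$ of returns at $v'$ as follows. Take $\lfloor\eta\nu_k/(1+\eta)\rfloor$ of the words above. Also take $\lfloor\nu_k/(1+\eta)\rfloor$ of them with $m$ letters $\pi_1$ appended. Uniformly on $\Delta$,
$$\frac{\sum_{\pi\in P_k}q_\pi-1}{\nu_kQ_k}\longrightarrow\frac{\eta+g^m}{1+\eta}.$$
The limit is nonconstant and vanishes at $z_1$. By Hurwitz's theorem, equation (7) for $P_k$ has a solution in $\Delta$ when $k$ is large.

It remains to show that the points with $\rho(K(z))>1$ are dense in $\Gamma(A)$. Each vertex lies on a cycle, so $\rho(K(z))\to\infty$ as $z\to a_{ii}$. Now let $\rho(K(z_0))=1$. We use the Friedland–Karlin inequality [8]: if $K$ is nonnegative and irreducible, with left and right Perron vectors $u,x$ satisfying $\sum_iu_ix_i=1$, then for all $d_i>0$
$$\rho(\operatorname{diag}(d)K)\ge\rho(K)\prod_id_i^{u_ix_i}.$$
Applied to $K(z_0)$, it gives
$$\log\rho(K(z))\ge\sum_iu_ix_i\log\frac{|z_0-a_{ii}|}{|z-a_{ii}|}.$$
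The right side is a nonconstant harmonic function that vanishes at $z_0$. By the maximum principle it is positive at points arbitrarily near $z_0$. ∎

### Proof of Theorem 2

*Step 1: The upper bound.* Expand an entry of a product $\Pi_t$ of Jacobians of $F$ as a sum over sequences of vertices. Deleting consecutive repetitions turns each contributing sequence into a walk. The terms belonging to a walk $\pi$ add up to the $(|\pi|,0)$ entry of a product of $t$ Jacobians of $F_\pi$. Hence $|\Pi_t|\le\Lambda^{(t)}$ entrywise, and (5) and (6) give $\kappa(F)\le\rho_*(F)$.

The same holds for $F_H$. Applying (1) with $\gamma=w_t$ gives $\rho_*(F_H)\le\rho_*(F)$. Part (i) now follows from the contraction mapping theorem.

From here on, $F$ is branching and $r_0=\sup_H\kappa(F_H)$. We must show that $\rho_*(F)\le r_0$.

*Step 2: Affine networks.* Suppose $F$ has constant Jacobian $A$. Then $r_0=\max_\varepsilon\lambda_\varepsilon$ by Corollary 3.1. The corner entry of the resolvent of $DF_\pi$ is $q_\pi(z)/(z-a_{i_0i_0})$. For $R>r_0$, Cauchy's estimate gives
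$$w_t(\pi)\le\frac{R^{t+1}}{R-\max_i|a_{ii}|}\max_{|z|=R}|q_\pi(z)|.$$
Summing with (3) yields $\rho_*(F)\le R$. This settles the affine case.

*Step 3: A uniform bound at the center of a flower.* Suppose $F$ is not affine. Choose an edge $j\to i$ for which the pair of functions $(d,g)=(f_{jj}',f_{ij}')$ is not constant. Let $\mathcal V\subseteq\mathbb R^2$ be the span of the differences of its values. If $(1,0)\notin\mathcal V$, then $\mathcal V$ is spanned by some $(\mu,1)$, and $d=\alpha+\mu g$ for a constant $\alpha$. If $(1,0)\in\mathcal V$, put $\alpha=0$.

Assume for contradiction that $r_0<\rho_*(F)$, and choose
$$r_0<r<R<R'<\rho_*(F),\qquad r\ne|\alpha|.$$
Below, $C$ denotes constants depending only on $F$ and these choices.

Let $H\in\mathfrak S(G)$, and let $v$ be a vertex with infinitely many returns whose outgoing edges are all copies of $j\to i$. Let $\Phi=\Phi(P)$ be any flower at $v$, with network $F_\Phi$, and denote its center by $v$ too. For the graph $H'$ of Lemma 6.1(i), the Jacobian of $F_{H'}$ at $(y,y,0)$ preserves the subspace of vectors $(\xi,-\xi,0)$ and acts there as $DF_\Phi(y)$. Hence there is a norm in which every Jacobian of $F_\Phi$ has norm at most $r$. Scale it so that the functional $\xi\mapsto\xi_v$ has norm one.

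We claim that every product $\Pi_t=J_{t-1}\cdots J_0$ of Jacobians $J_s=DF_\Phi(y^s)$ satisfies
$$|(\Pi_t)_{vv}|\le Cr^t. \tag{8}$$
The point is that $C$ does not depend on the flower.

Let $\mathbf e$ be the coordinate vector of the center, and let $\mathbf o$ be the indicator vector of its out-neighbors. Column $v$ of $DF_\Phi(y)$ is $d(y_v)\mathbf e+g(y_v)\mathbf o$, and no other column depends on $y_v$. Changing only $y_v$ therefore changes the Jacobian by a matrix $(p\mathbf e+p'\mathbf o)\mathbf e^T$, where $(p,p')$ is a difference of values of $(d,g)$. So $\|p\mathbf e+p'\mathbf o\|\le2r$ for every such difference.

If $(1,0)\in\mathcal V$, it follows that $\|\mathbf e\|\le C$, which proves (8). Otherwise, $\mathbf b=\mu\mathbf e+\mathbf o$ satisfies $\|\mathbf b\|\le C$, and
$$J_s\mathbf e=\alpha\mathbf e+g(y^s_v)\mathbf b.$$
When $|\alpha|>r$, this gives $(|\alpha|-r)\|\mathbf e\|\le C$, and (8) follows again. When $|\alpha|<r$, iterate the identity to get
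$$\Pi_t\mathbf e=\alpha^t\mathbf e+\sum_{s=0}^{t-1}\alpha^sg(y_v^s)J_{t-1}\cdots J_{s+1}\mathbf b.$$
The $v$-coordinate has modulus at most $r^t+C\sum_s|\alpha|^sr^{t-1-s}$. This proves (8) in the last case.

*Step 4: From the center to the petals.* Suppose all returns in $P$ have length at least $\ell$. Fix a sequence $y^0,y^1,\dots$, and define three lower triangular arrays indexed by times $t\ge s\ge0$.

- $X(t,s)=(J_{t-1}\cdots J_s)_{vv}$, with $X(s,s)=1$.
- $Y(s+1,s)=d(y^s_v)$, and all other entries of $Y$ vanish.
- $Z(t,s)=\sum_{\pi\in P}Z_\pi(t,s)$. Here $Z_\pi(t,s)$ collects the terms in the expansion of $X(t,s)$ that enter the petal $\pi$ at time $s+1$ and first come back to the center at time $t$.

Sorting terms by the first time after $s$ at which they are at the center gives $X=I+X(Y+Z)$. Put
$$E=XZ=X(I-Y)-I.$$
The first expression shows that $E(t,s)=0$ for $t-s<\ell$. The second, together with (8), shows that $|E(t,s)|\le Cr^{t-s}$.

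Use the Banach algebra norm
$$\|E\|_R=\sum_{k\ge0}R^{-k}\sup_s|E(s+k,s)|.$$
Then $\|E\|_R\le C(r/R)^\ell$. Fix $\ell$, independently of the flower, so that this is at most $1/2$. Since
$$Z=X^{-1}E=(I-Y)(I+E)^{-1}E,$$
we get $\|Z\|_R\le1+\Lambda_{jj}/R$. In particular,
$$\Bigl|\sum_{\pi\in P}Z_\pi(t+2,0)\Bigr|\le CR^t\qquad(t\ge0). \tag{9}$$

The number $Z_\pi(t+2,0)$ is a product of three factors. They are $g(y_v^0)$, the corner entry of a product of Jacobians of $F_{\pi^\circ}$ at times $1,\dots,t$, and the slope of the last edge at time $t+1$. These factors involve disjoint sets of variables, and different petals share only $y_v^0$.

Let $\lambda_0>0$ be the smallest entry of $\Lambda$ on an edge. For fixed $t$, we can choose the variables so that
$$|Z_\pi(t+2,0)|\ge\tfrac12\lambda_0^2\,w_t(\pi^\circ)\quad\text{for all }\pi\in P.$$
Apply (9) separately to the flower of petals with positive value and to the flower of petals with negative value. This gives
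$$\sum_{\pi\in P}w_t(\pi^\circ)\le CR^t\qquad(t\ge0). \tag{10}$$

*Step 5: Conclusion.* Define $\gamma(\pi)=\sum_{t\ge0}(R')^{-t}w_t(\pi)$. By (10), the sums $\sum_{\pi\in P}\gamma(\pi^\circ)$ are bounded uniformly over all the above choices of $H$, $v$ and $P$. This contradicts Lemma 6.2 once its hypotheses are checked.

Hypothesis (b) holds because
$$\sum_{|\pi|\le t}\gamma(\pi)\ge(R')^{-t}\rho\bigl(\Lambda^{(t)}\bigr)\ge\bigl(\rho_*(F)/R'\bigr)^t.$$

For (a), let $|\pi|=k$ and let $\pi'$ extend $\pi$ by one edge. Let $\Pi$ be a product of $t$ Jacobians of $F_{\pi'}$, and let $J$ be one more. According as the edge is added at the end or at the start, use
$$(J\Pi)_{k+1,0}=J_{k+1,k+1}\Pi_{k+1,0}+J_{k+1,k}\Pi_{k0}$$
or
$$(\Pi J)_{k+1,0}=\Pi_{k+1,0}J_{00}+\Pi_{k+1,1}J_{10}.$$
Since $J$ can be chosen independently of $\Pi$, both identities give
$$\lambda_0w_t(\pi)\le w_{t+1}(\pi')+\bigl(\max_l\Lambda_{ll}\bigr)w_t(\pi').$$
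Hence $\lambda_0\gamma(\pi)\le(R'+\max_l\Lambda_{ll})\gamma(\pi')$, which is (a). Thus $r_0=\rho_*(F)$.

Finally, suppose $\rho_*(F)>1$. By (5), some product $DF_H(y^{p-1})\cdots DF_H(y^0)$ has spectral radius greater than one. Extend $y^t$ with period $p$ and take $u^t=y^{t+1}-F_H(y^t)$. ∎

### Proof of Theorem 3

*Part (i).* The entry of $M$ on an edge is inherited by every copy of that edge. Applying (1) to products of these entries shows that specialization preserves $\rho(M)$. It therefore suffices to treat $F$ itself, with arbitrary $c_i$.

The edge functions are bounded, so Brouwer's theorem applied to $x\mapsto(I-D)^{-1}(F(x)-Dx)$ gives a fixed point $x^*$. For an orbit $x(t)$, put $\xi(t)=x(t)-x^*$ and
$$\phi_{ij}(s)=f_{ij}(x_j^*+s)-f_{ij}(x_j^*).$$
Let $y_{ij}(t)=\phi_{ij}(\xi_j(t-1))$ for $t\ge1$, and choose the values $y_{ij}(0)$ so that $\sum_{j\to i}y_{ij}(0)=\xi_i(0)$. Extend all sequences by zero to negative times, and let $S$ be the delay operator. Then
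$$(1-a_iS)\xi_i=\sum_{j\to i}y_{ij}. \tag{11}$$

Fix a horizon $T$ and define
$$\|y\|_j^2=\frac1{(1-b_j)^2}\sum_{t=0}^T\bigl(y(t)-b_jy(t-1)\bigr)^2.$$
Expanding the square gives
$$\|y\|_j^2=\sum_{t=0}^Ty(t)^2+\frac{b_j}{1-b_j}y(T)^2+\frac{b_j}{(1-b_j)^2}\sum_{t=0}^T\bigl(y(t)-y(t-1)\bigr)^2. \tag{12}$$
All coefficients are nonnegative. The function $\phi_{ij}/L_{ij}$ is 1-Lipschitz and fixes zero, so applying it to a sequence increases no term of (12).

Put $p_j=\|\xi_j\|_j$ and $h_{ij}=\|y_{ij}\|_j/L_{ij}$. From time $2$ on, $(1-b_jS)y_{ij}$ agrees with the delay of $(1-b_jS)(\phi_{ij}\circ\xi_j)$. It follows that
$$h_{ij}^2\le C+p_j^2-\delta_{ij},\qquad\delta_{ij}=\sum_{t=0}^T\left(\xi_j(t)^2-\frac{\phi_{ij}(\xi_j(t))^2}{L_{ij}^2}\right)\ge0. \tag{13}$$
Here and below, constants may depend on the orbit but not on $T$.

By Parseval's identity, the norm of a stable causal filter on $\ell^2\{0,\dots,T\}$ is at most the maximum modulus of its transfer function on the unit circle. So (11) gives
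$$p_i\le\sum_{j\to i}\frac{1-b_j}{1-b_i}\max_{|z|=1}\frac{|1-b_iz|}{|1-a_iz|\,|1-b_jz|}\,L_{ij}h_{ij}=\sum_{j\to i}M_{ij}h_{ij}. \tag{14}$$
To check the equality, first let $a_i\ge0$. Then $b_i=a_i$ and the maximum is attained at $z=1$. If $a_i<0$, then $b_i=0$. In that case $|1-a_iz|^2|1-b_jz|^2$ is concave in $\operatorname{Re}z$, so its minimum is attained at $z=1$ or $z=-1$. These values give Definition 6.

Let $\mu=\rho(M)$, and let $\alpha$ and $\beta$ be positive left and right Perron vectors of $M$. By (14) and the Cauchy–Schwarz inequality,
$$p_i^2\le\mu\beta_i\sum_{j\to i}M_{ij}h_{ij}^2/\beta_j.$$
Multiply by $\alpha_i/\beta_i$, sum over $i$, and use (13). The result is
$$(1-\mu^2)\sum_i\frac{\alpha_i}{\beta_i}p_i^2+\mu\sum_i\sum_{j\to i}\frac{\alpha_iM_{ij}}{\beta_j}\delta_{ij}\le C.$$

If $\mu<1$, the $p_i$ are bounded as $T\to\infty$. By (12), $\xi$ is square summable and tends to zero.

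If $\mu=1$, the $\delta_{ij}$ are bounded, so their summands tend to zero. For tanh couplings, the function $s^2-\phi_{ij}(s)^2/L_{ij}^2$ is continuous, is positive for $s\ne0$, and tends to infinity with $|s|$. Every vertex has an outgoing edge, so again $\xi(t)\to0$.

*Part (ii).* Assume $(S_\varepsilon)$, so that $\rho((I-\varepsilon D)^{-1}L)>1$. For each edge, choose a point $x_{ij}$ at which $|f_{ij}'|$ is nonzero and close to $L_{ij}$. Let $A$ have diagonal $D$ and edge weights $f_{ij}'(x_{ij})$. Since $|\varepsilon-a_i|=1-\varepsilon a_i$, we can arrange that $\rho(K(\varepsilon))>1$ for this matrix.

Lemma 6.2 gives finitely many returns with $\sum|q_\pi(\varepsilon)|>2$. Keeping those of one sign, we get a set $P$ for which $s=\sum_{\pi\in P}q_\pi(\varepsilon)$ satisfies $|s|>1$. If $s<0$, replace $P$ by all words of length $m$ in Lemma 6.1(ii). Their sum is $q_{\pi_0}(\varepsilon)s^m$, which exceeds $1$ for a suitable $m$. We may thus assume that
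$$\sum_{\pi\in P}q_\pi(\varepsilon)>1$$
and that all returns in $P$ begin with copies of one edge of $G$.

The outgoing edges of any vertex of $\Phi=\Phi(P)$ are now copies of a single edge $j\to i$. Assign that vertex the value $x_{ij}$, obtaining a vector $y$. We look for $\zeta\ne0$ with
$$F_\Phi(y+\zeta)-F_\Phi(y)=\varepsilon\zeta. \tag{15}$$
Given the central coordinate $\zeta_v$, these equations determine the other coordinates successively along the petals. The equation at the center becomes $\zeta_v=\psi(\zeta_v)$. The function $\psi$ is bounded and $C^1$, with $\psi(0)=0$ and $\psi'(0)=\sum_{\pi\in P}q_\pi(\varepsilon)>1$. So it has a positive fixed point, and (15) has a nonzero solution.

On the graph $H'$ of Lemma 6.1(i), put
$$\mathbf y=(y,\ y+\zeta,\ 0),\qquad\mathbf y'=(y+\zeta,\ y,\ 0).$$
The twins receive the same inputs and send the same total output in both states. Hence
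$$F_{H'}(\mathbf y')-F_{H'}(\mathbf y)=\varepsilon(\mathbf y'-\mathbf y).$$
If $\varepsilon=1$, the input $u=\mathbf y-F_{H'}(\mathbf y)$ makes both states fixed. If $\varepsilon=-1$, the input $u=\mathbf y'-F_{H'}(\mathbf y)$ makes them an orbit of period two. In either case $F_{H'}+u$ is not stable.

Under the additional hypotheses of (ii), take every $x_{ij}=0$, so that $y=0$. The odd map $F_{H'}$ fixes the origin and sends $(\zeta,-\zeta,0)$ to $\varepsilon(\zeta,-\zeta,0)$. So $F_{H'}$ itself is not stable. ∎

## 7. Concluding Remarks

In a branching network, repeated specialization can separate different walks from one another, but it cannot separate an element from its own feedback. The minimal Gershgorin set and the chain radius measure exactly the cancellation that survives, for spectra and for contraction respectively.

Several questions remain. The chain radius is defined by a limit, and we have closed formulas only in special cases, such as affine networks and affine feedback of one sign. Example 5.2 shows that the threshold for stability without inputs can differ from the threshold for contraction. Corollary 5.1 determines the former for unbiased tanh networks under a sign condition. We have not determined it for arbitrary feedback signs or for prescribed nonzero biases. Finally, the destabilizing specializations built here may be very large, and it would be useful to know how much growth is needed to destabilize a network just above its threshold.
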